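# Exact Consensusability and Complete Model Predictive Control for Heterogeneous Linear Agents Starting at Rest under Compact Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when heterogeneous discrete-time linear agents with compact convex state and input constraints can reach consensus, provided that each agent starts at an admissible equilibrium. The input matrices have full column rank, but neither controllability nor strict feasibility is assumed. Whenever some admissible inputs make such agents agree, even only on average, the agents can also be driven exponentially to a common equilibrium. Cone conditions on each agent's own model give a necessary and sufficient consensusability criterion and the exact optimal settling rate. For polytopic constraints and rational data, the criterion is decidable and the rate is computable. Furthermore, a model predictive control (MPC) scheme with one linear terminal equality per agent is proved to be complete for agents at rest: it is feasible for all sufficiently long horizons exactly when consensus is possible, and it can be tuned to approach the optimal rate. Finally, analytical examples illustrate the obstructions that the criterion detects.

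## I. Introduction

A basic question in cooperative control is whether a given group of agents can be made to agree at all. For unconstrained linear agents, it is answered by consensusability criteria [2] and by the internal model principle [3]. Under constraints, the internal model conditions are only necessary [4]. Constrained agents are therefore handled by sufficient designs, often built on MPC with artificial references [5]–[7]. These references are usually kept strictly inside the constraints. This excludes natural situations, such as one-sided actuators that are idle at equilibrium, or agents whose equilibrium sets only touch.

Bai, Liu, Wang and Duan [1] recently optimized the inputs together with a consensus equilibrium that every agent must be able to maintain. Their guarantee assumes that terminal ingredients have been found and that the first optimization problem is feasible. They point out the difficulty of giving a universal design, and suggest a trial-and-error procedure for controllable agents. If that procedure fails, the cause is unknown. The ingredients may be poorly chosen, agreement may require a motion that never settles, or agreement may be impossible.

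Existing constrained controllability theory does not distinguish these cases. The spectral tests in [8]–[11] ask whether all feasible states are reachable, and they impose structural conditions on the constraints. Consensus instead requires knowing *which* equilibria an agent can approach when it cannot reach them all. A related question, state-to-state reachability with polytopic inputs, is at least as hard as the Positivity Problem for linear recurrences [12].

This paper settles the question for agents that start at rest. A maneuver from rest can be delayed, so by convexity it can be averaged over its starting time. Such averaging removes oscillatory obstructions and leaves only those carried by real exponentials. The scalar prototype is the result that real nonminimum-phase zeros are the obstruction to a nonnegative impulse response [13]. The algebraic tool, which combines pointwise positivity with Pólya's theorem, is taken from work on positive elements of polynomial modules [14], [15]. Here it is developed for general convex sets, for different active constraints at the two ends of a maneuver, and for trajectories that need not converge.

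The contributions are listed below. Each concerns linear agents with compact convex constraints and full-column-rank input matrices, starting at admissible equilibria.

1. **Exact criterion.** Consensus is possible if and only if certain convex sets, one per agent and determined by that agent alone, have a common point. Exponential convergence to a common equilibrium is then possible, so the restriction to equilibria in [1] loses nothing. The optimal settling rate is also determined.
2. **Decidability and locality.** The network is consensusable if and only if every group of at most $n+1$ agents is, where $n$ is the state dimension. For rational polytopic data, consensusability is decidable and the optimal rate is a computable algebraic number.
3. **Universal design.** An MPC scheme that requires no terminal gain, Riccati equation or invariant set computation succeeds, for all sufficiently long horizons, whenever any controller can. It optimizes the consensus equilibrium online, and that equilibrium converges.

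Two classes of moving initial states are treated as corollaries. Arbitrary moving initial states are not covered.

**Notation:** $\operatorname{col}$ stacks vectors, $\mathbf 1$ is the all-ones vector, and $\|\xi\|_W^2=\xi^\top W\xi$. The symbols $\operatorname{ri}$, $\operatorname{cone}$ and $\operatorname{im}$ denote relative interior, conic hull and column space. Faces of convex sets are as in [16, Section 18], and a set is a face of itself. Polytopes are bounded. For a sequence $\xi$, write $\hat\xi(\lambda)=\sum_t\xi(t)\lambda^t$.

## II. Preliminaries and Problem Formulation

### A. Problem Statement

Consider $N$ agents on a connected undirected graph, with

$$
x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad \xi_i(t):=\operatorname{col}\{x_i(t),u_i(t)\}\in\mathcal C_i:=\mathcal X_i\times\mathcal U_i, \tag{1}
$$

where $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. A trajectory is *admissible* if (1) holds for all $t\ge0$.

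**Assumption 1.** The sets $\mathcal X_i$ and $\mathcal U_i$ are compact and convex, and $B_i$ has full column rank.

Let $D_i=(B_i^\top B_i)^{-1}B_i^\top(I-A_i)$ and $e_i(z)=\operatorname{col}\{z,D_iz\}$. The admissible equilibrium states of agent $i$ form the compact convex set

$$
\mathcal Z_i=\{z \mid z=A_iz+B_iD_iz,\ e_i(z)\in\mathcal C_i\}.
$$

**Assumption 2.** The agents start at rest, that is, $x_i(0)\in\mathcal Z_i$ for all $i$.

**Definition 1.** The agents are *consensusable* if there are admissible trajectories from their initial states with $x_i(t)-x_j(t)\to0$ for all $i,j$. The *optimal settling rate* $\gamma^\star$ is the infimum of the $\mu\in(0,1)$ for which some admissible trajectories and some $z$ satisfy $x_i(t)-z=O(\mu^t)$ for all $i$.

The inputs in Definition 1 may use all models and all initial states. Agents that are not consensusable therefore cannot be brought to agreement by any controller, centralized or distributed.

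**Definition 2.** For $\gamma\in(0,1)$, a trajectory $\xi$ has a *$\gamma$-tail at $e$* if there is a time $T$ such that $\xi(t)=e+\gamma^{t-T}(\xi(T)-e)$ for all $t\ge T$.

### B. MPC-based Problem Formulation

Fix a horizon $T$, numbers $0<\gamma<\mu<1$, and positive definite weights $W_i$. At time $k$, agent $i$ predicts $\xi_i(l|k)$ for $0\le l\le T$ and selects an equilibrium state $z_i(k)$. Its cost is

$$
J_i=\sum_{l=0}^{T-1}\mu^{-2l}\|\xi_i(l|k)-e_i(z_i(k))\|_{W_i}^2+\frac{\mu^{-2T}}{1-\gamma^2/\mu^2}\|\xi_i(T|k)-e_i(z_i(k))\|_{W_i}^2 . \tag{2}
$$

**Problem 1.** Given the states $x_i(k)$, minimize $\sum_iJ_i$ subject to

$$
\begin{aligned}
&x_i(0|k)=x_i(k),\qquad x_i(l+1|k)=A_ix_i(l|k)+B_iu_i(l|k),\quad 0\le l<T,\\
&\xi_i(l|k)\in\mathcal C_i,\quad 0\le l\le T,\\
&z_i(k)\in\mathcal Z_i,\qquad z_i(k)=z_j(k)\ \text{ for all neighbors } i,j,
\end{aligned}
$$

and the terminal equality

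$$
A_ix_i(T|k)+B_iu_i(T|k)-z_i(k)=\gamma\big(x_i(T|k)-z_i(k)\big). \tag{3}
$$

The *shifted plan* at time $k+1$ keeps $z_i(k)$, discards $\xi_i(0|k)$, and appends $e_i(z_i(k))+\gamma(\xi_i(T|k)-e_i(z_i(k)))$. Each agent can form it without communication.

**Algorithm 1** (MPC-based consensus scheme).

1. At $k=0$, obtain a feasible solution of Problem 1. At $k\ge1$, obtain a feasible solution whose total cost does not exceed that of the shifted plan. An optimal solution always qualifies.
2. Apply $u_i(0|k)$, increase $k$ by one, and return to step 1.

**Remark 1.** Problem 1 is convex, and it is a quadratic program for polytopic constraints. As in [1], the agents are coupled only through $z_i=z_j$. The terminal set of [1] is replaced by (3), and $z_i$ ranges over all of $\mathcal Z_i$, including its boundary. The exponential weighting in (2) is the classical device of Anderson and Moore [17].

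## III. Exact Consensusability Criterion

### A. Reachable Equilibria of One Agent

Drop the agent index and translate the initial equilibrium to the origin, so that $0\in\mathcal C$. Trajectories are extended by $\xi(t)=0$ for $t<0$. The dynamics then read

$$
P(\lambda)\hat\xi(\lambda)=0,\qquad P(\lambda)=\begin{bmatrix}I-\lambda A&-\lambda B\end{bmatrix}.
$$

Let $F$ be a face of $\mathcal C$ containing $0$. Let $V=\operatorname{span}F$, and choose a matrix $N_F$ with kernel $V$. Let $M=M_F$ be the polynomial basis of the kernel of $\operatorname{col}\{P(\lambda),N_F\}$ obtained from the Smith form in Lemma 1 of Appendix I. If this kernel is trivial, $M$ has no columns and $\operatorname{im}M(\lambda)=\{0\}$. For $a\in F$, define the cone of inward directions

$$
K_F(a)=\{s(\zeta-a)\mid s>0,\ \zeta\in\operatorname{ri}F\}.
$$

**Definition 3.** The face $F$ *certifies* a point $e\in F$ if the following conditions hold.

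- **(C1)** For some polynomial vector $w$ and some $\tau\ge0$, the coefficients $p_0,\dots,p_\tau$ of $p=Mw$ lie in $F$, and $p_\tau\in\operatorname{ri}F$.
- **(C2)** $\operatorname{im}M(\lambda)\cap K_F(0)\ne\emptyset$ for every $\lambda\in(0,1)$.
- **(C3)** There are vectors $w_0,w_1$ such that $M(1)w_0=e$ and $-\big(M'(1)w_0+M(1)w_1\big)\in K_F(e)$.

In addition, define

$$
\Lambda_F(e)=\sup\{\Lambda\ge1\mid \operatorname{im}M(\lambda)\cap K_F(e)\neq\emptyset\ \text{ for all }\lambda\in(1,\Lambda]\}. \tag{4}
$$

**Remark 2.** Every $v\in\operatorname{im}M(\lambda)$ gives a solution $\lambda^{-t}v$ of the dynamics. Thus (C2) asks for an inward departure at every real growth rate, and (4) records the decay rates at which an inward arrival is possible. Condition (C3) asks for a slow ramp toward $e$ whose offset from the equilibria points inward. Condition (C1) asks that the agent can enter $\operatorname{ri}F$ for one instant.

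**Theorem 1.** *Let $\mathcal C$ be any compact convex set containing $0$, and let $A,B$ be arbitrary. All trajectories below start at rest at the origin.*

*(a) Suppose that an admissible trajectory satisfies $(1-\lambda_k)\hat\xi(\lambda_k)\to e$ along some sequence $\lambda_k\uparrow1$. Then some face $F$ certifies $e$. If moreover $\xi(t)-e=O(\mu^t)$ with $\mu\in(0,1)$, then $F$ can be chosen with $\Lambda_F(e)\ge1/\mu$.*

*(b) If $F$ certifies $e$, then $\Lambda_F(e)>1$. For every $\gamma\in(1/\Lambda_F(e),1)$, some admissible trajectory has a $\gamma$-tail at $e$.*

*(c) If $\mathcal C$ is a polytope, then (b) holds without (C1).*

**Proof.** See Appendix I. ∎

### B. Consensusability of the Network

Let $\mathcal R_i$ be the set of $z\in\mathcal Z_i$ for which $e_i(z)-e_i(x_i(0))$ is certified by a face of $\mathcal C_i-e_i(x_i(0))$. For $z\in\mathcal R_i$, let $\gamma_i(z)<1$ be the infimum of $1/\Lambda_F$ over the certifying faces. Both objects depend only on the data of agent $i$.

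**Theorem 2.** *Under Assumptions 1 and 2, the following statements are equivalent.*

1. *Some admissible trajectories agree on average, that is, $\frac1t\sum_{s<t}(x_i(s)-x_j(s))\to0$ for all $i,j$.*
2. *The agents are consensusable.*
3. *$\bigcap_i\mathcal R_i\ne\emptyset$.*
4. *There are a common equilibrium state $z$ and a number $\gamma\in(0,1)$ such that every agent has an admissible trajectory with a $\gamma$-tail at $e_i(z)$.*

*When they hold,*

$$
\gamma^\star=\inf_{z\in\bigcap_i\mathcal R_i}\ \max_i\gamma_i(z). \tag{5}
$$

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

*(a) The agents are consensusable if and only if every group of at most $n+1$ of them is. In that case, $\gamma^\star$ is the largest optimal settling rate of such a group.*

*(b) Suppose that the constraints are polytopes and that all data, including the initial states, are rational. Then each $\mathcal R_i$ is a computable finite union of sets defined by strict and non-strict linear inequalities. Consensusability is decidable. For consensusable agents, $\gamma^\star$ is a computable algebraic number.*

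**Proof.** Both results are proved in Appendix II. ∎

**Remark 3.** The test in Corollary 1(b) can be run in a distributed way. Each agent computes $\mathcal R_i$ and floods its description through the network. After as many rounds as the diameter of the graph, every agent holds all the descriptions. Waiting at rest in the meantime does not change any $\mathcal R_i$.

## IV. Closed-loop Analysis of the Proposed MPC Framework

Theorem 2 reduces every successful maneuver from rest to one with a geometric tail. Since (3) encodes exactly such tails, the MPC scheme is complete.

**Theorem 3.** *Let Assumption 1 hold.*

*(a) Suppose that Problem 1 is feasible at time $0$, whether or not the agents are at rest. Then Algorithm 1 is feasible at all times and satisfies all constraints. There is $z^\infty\in\bigcap_i\mathcal Z_i$ such that $x_i(k)-z^\infty=O(\mu^k)$ and $z_i(k)-z^\infty=O(\mu^k)$ for all $i$.*

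*(b) Let Assumption 2 also hold. If the agents are not consensusable, Problem 1 is infeasible at time $0$ for all parameters. If they are consensusable, it is feasible at time $0$ for all sufficiently large $T$. This holds for each fixed $\gamma\in(\gamma^\star,1)$, and also for the model-independent choice $\gamma=1-1/T$.*

**Proof.** See Appendix III. ∎

For consensusable agents at rest, the closed loop therefore attains any prescribed rate $\mu\in(\gamma^\star,1)$, while no controller can settle at a rate below $\gamma^\star$.

**Remark 4.** For stabilizable agents at rest, the original scheme of [1] is also complete once its ingredients are chosen suitably. Take the tails in statement 4 of Theorem 2 from a common time $T$, and write $\xi_i(T)-e_i(z)=\operatorname{col}\{v_i,v_i^u\}$.

There is a gain $K_i$ with $K_iv_i=v_i^u$ for which $A_i+B_iK_i$ is Schur. Indeed, any gain with $K_iv_i=v_i^u$ gives $(A_i+B_iK_i)v_i=\gamma v_i$, and the quotient system modulo $v_i$ is stabilizable. If $v_i=0$, then $v_i^u=0$ and any stabilizing gain works.

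Use the equilibrium set $\{z\}$ and the terminal set $\{z+sv_i\mid0\le s\le1\}$. With the stage weights $Q_i,R_i$ of [1], let the terminal weight solve

$$
P_i=(A_i+B_iK_i)^\top P_i(A_i+B_iK_i)+Q_i+K_i^\top R_iK_i .
$$

The terminal segment is invariant and admissible under $u_i=D_iz+K_i(x_i-z)$, so the hypotheses of [1, Theorem 2] hold.

**Remark 5.** Theorem 1 does not use the product form of $\mathcal C$. It therefore applies to the stacked network under a compact convex inter-agent constraint satisfied by the initial equilibria. Coupled constraints were left open in [1]. In this convex case, statements 1, 2 and 4 of Theorem 2 remain equivalent. Theorem 3 also remains valid when the joint constraint is imposed on the predictions and on the equilibria. The proofs are unchanged, with the network treated as one agent. Corollary 1(a) is not claimed in this setting.

The next result covers two classes of moving agents. The *viability kernel* of an agent is the set of states from which an admissible trajectory exists.

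**Corollary 2.** *Let Assumption 1 hold.*

*(a) Suppose that each agent starts on an admissible periodic trajectory, with a common period $\kappa$. The agents are consensusable if and only if they can converge exponentially to a common admissible $\kappa$-periodic state trajectory. This is decidable when the constraints are polytopes and all data, including the periodic trajectories, are rational.*

*(b) Suppose that each agent is controllable, has an equilibrium in the interior of $\mathcal C_i$, and starts in the interior of its viability kernel. The agents are consensusable if and only if $\bigcap_i\mathcal Z_i\neq\emptyset$. In that case, Problem 1 with $\gamma=1-1/T$ is feasible at time $0$ for all sufficiently large $T$.*

**Proof.** See Appendix IV. ∎

## V. Analytical Examples

In this section $n=3$, $\mathcal U_1=\mathcal U_2=[-1,1]$, and $0\le\theta<5$. With $x=(a,b,c)$, the two agents obey

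$$
\text{agent 1: }(a,b,c)^+=(b,c,u),\qquad \text{agent 2: }(a,b,c)^+=(b,c,a/2+u).
$$

Both are controllable, and their equilibrium states are multiples of $\mathbf 1$. For agent 1 and $F=\mathcal C_1$, one can take $M(\lambda)=\operatorname{col}\{\lambda^3,\lambda^2,\lambda,1\}$.

### A. Common Interior Equilibria Are Not Sufficient

Let agent 1 rest at $0$, with $\mathcal X_1=\{x\in[-1,1]^3\mid c-\theta b+4a\ge0\}$. Let agent 2 rest at $\frac34\mathbf 1$, with $\mathcal X_2=[\frac12,1]^3$. The point $\frac34\mathbf 1$ is an interior equilibrium state of both agents, so the relative interior assumption of [1] holds.

Only one constraint of agent 1 is active at the origin. Condition (C2) for $F=\mathcal C_1$ requires

$$
1-\theta\lambda+4\lambda^2\neq0\quad\text{for all }\lambda\in(0,1),
$$

which holds exactly when $\theta<4$. In that case $\frac34\mathbf 1\in\mathcal R_1$, since (C3) is immediate at an interior equilibrium. The only other face through the origin is the active facet, which has a trivial kernel and certifies only $0$. Hence the agents are consensusable if and only if $\theta<4$.

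### B. An Exact Limit on the Settling Rate

Let agent 1 rest at $\frac12\mathbf 1$, with $\mathcal X_1=\{x\in[-1,1]^3\mid 4c-\theta b+a\ge0\}$. Let agent 2 rest at $0$, with $\mathcal X_2=[-1,0]^3$. The only common equilibrium state is $0$, which lies on the boundary of both constraint sets. Designs restricted to interior equilibria therefore do not apply.

Agent 1 starts in the interior, and $\mathcal C_1$ certifies the target. By (4), $\Lambda_F$ is the first root of $4-\theta\lambda+\lambda^2$ in $(1,\infty)$, or $\infty$ if there is none. Thus

$$
\gamma^\star=0\quad(\theta<4),\qquad \gamma^\star=\frac{\theta+\sqrt{\theta^2-16}}{8}\quad(4\le\theta<5).
$$

The optimal rate jumps from $0$ to $1/2$ at $\theta=4$.

### C. Curved Constraints Require (C1)

Let agent 1 rest at $0$, with $\mathcal X_1=\{x\mid b^2\le2ac,\ 0\le a,c\le1\}$. Since $\lambda^4<2\lambda^4$, condition (C2) holds for $F=\mathcal C_1$. Condition (C3) holds at the interior equilibrium state $\frac12\mathbf 1$. However, a first nonzero input $s$ produces the state $(0,s,\cdot)$ two steps later, which is inadmissible. The agent cannot move, so Theorem 1(c) does not extend to general convex sets.

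## VI. Conclusion

For heterogeneous linear agents at rest under compact convex constraints, this paper has given an exact consensusability criterion, the optimal settling rate, and an MPC scheme that succeeds whenever consensus is possible. The criterion is decidable for rational polytopic data. No bound has been given on the required horizon or on the running time of the test. The MPC guarantee tolerates suboptimal solutions but requires exactly feasible ones, and no particular distributed solver has been analyzed. Moving initial states outside Corollary 2 are not characterized here.

## Appendix I: Proof of Theorem 1

Three lemmas are stated first.

**Lemma 1.** *For a real polynomial matrix $R$, there are polynomial matrices $M$ and $M^L$ with $RM=0$ and $M^LM=I$, such that $p=MM^Lp$ for every vector $p$ of formal power series with $Rp=0$. If $R$ has rational coefficients, they can be computed over $\mathbb Q$.*

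**Proof.** Write $R=U\Sigma W$ in Smith form, where $U,W$ are unimodular and exactly the first $\rho$ diagonal entries of $\Sigma$ are nonzero. Let $M$ consist of the columns of $W^{-1}$ after the first $\rho$. Let $M^L$ consist of the corresponding rows of $W$. If $Rp=0$, the first $\rho$ entries of $Wp$ vanish, because the ring of power series has no zero divisors. Hence $p=MM^Lp$. ∎

**Lemma 2** (Pólya [18, Theorem 56], in one variable). *If a real Laurent polynomial $b$ is positive on $(0,\infty)$, then $(1+\lambda)^rb(\lambda)$ has nonnegative coefficients for all sufficiently large $r$.*

**Lemma 3.** *Let $\sigma:\mathbb Z\to\mathbb R$ be bounded, equal to a constant $h\ge0$ for $t<0$, and positive for all large $t$. Suppose that $\hat\sigma(\lambda)\in(0,+\infty]$ for every $\lambda>0$. Then, for all large $r$,*

$$
\sum_{l=0}^r\binom rl\sigma(t-l)\ge0\qquad\text{for all }t\in\mathbb Z .
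$$

**Proof.** Let $b_L(\lambda)=\sum_{|t|\le L}\sigma(t)\lambda^t$. Choose $L_0\ge1$ with $\sigma(t)>0$ for $t\ge L_0$. For $L\ge L_0$, the values $b_L(\lambda)$ increase to $\hat\sigma(\lambda)$.

The highest coefficient of $b_{L_0}$ is positive. Its lowest nonzero coefficient is positive as well. This is clear if $h>0$, and for $h=0$ it follows from the positivity of $\hat\sigma$ near $0$. Thus $b_{L_0}>0$ outside a compact subinterval of $(0,\infty)$.

The increasing open sets $\{b_L>0\}$ cover that subinterval. Hence some $b_L$ with $L\ge L_0$ is positive on all of $(0,\infty)$, and Lemma 2 applies to it. The terms of $\sigma$ omitted from $b_L$ are nonnegative and stay so under the convolution. ∎

The cone $K_F(a)$ is the relative interior of $\operatorname{cone}(F-a)$. It is therefore convex and open in $V$, and

$$
\overline{\operatorname{cone}}(F-a)+K_F(a)\subseteq K_F(a) \tag{6}
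$$

(see [16, Section 6]). Note also that all coefficients of $M$ have their columns in $V$.

### Proof of part (a)

Let $S$ be the convex hull of $\{\xi(t)\mid t\in\mathbb Z\}$. By [16, Theorem 18.2], there is a face $F$ of $\mathcal C$ with $\operatorname{ri}S\subseteq\operatorname{ri}F$. Since $F$ is closed, $S\subseteq F$. In particular, $0\in F$ and $e\in F$.

A point of $\operatorname{ri}S$ is a finite convex combination $\sum_{l\ge0}\alpha_l\xi(\tau-l)$ for some $\tau\ge0$. Replace $\xi$ by $\sum_l\alpha_l\xi(\cdot-l)$. The new sequence is an admissible trajectory from rest, with values in $F$. Its transform is multiplied by a polynomial that equals $1$ at $\lambda=1$, so the limit $e$ is unchanged. Any bound $O(\mu^t)$ is also preserved. We may therefore assume that $F$ contains the ball in $V$ of some radius $\rho_0>0$ around $\xi(\tau)$.

*Condition (C1).* Lemma 1 gives $\hat\xi=MM^L\hat\xi$. Truncating $M^L\hat\xi$ after degree $\tau$ gives the required polynomial $w$.

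*Condition (C2).* Set $\Delta(\lambda)=(1-\lambda)\hat\xi(\lambda)$, so that $\Delta=MM^L\Delta$. For $\lambda\in(0,1)$, the point $\Delta(\lambda)$ is an average of points of $F$ in which $\xi(\tau)$ has weight $(1-\lambda)\lambda^\tau$. Hence

$$
\Delta(\lambda)+v\in F\qquad\text{whenever }v\in V,\ \|v\|\le\rho_0(1-\lambda)\lambda^\tau. \tag{7}
$$

Thus $\Delta(\lambda)\in\operatorname{im}M(\lambda)\cap\operatorname{ri}F$, which proves (C2).

*Condition (C3).* Put $\varepsilon_k=1-\lambda_k$ and $y_k=M^L(\lambda_k)\Delta(\lambda_k)$. Then $y_k\to w_0:=M^L(1)e$, and $M(1)w_0=e$. Expanding $M$ at $1$ gives

$$
\Delta(\lambda_k)=M(1)y_k-\varepsilon_kM'(1)w_0+o(\varepsilon_k),
$$

with the remainder in $V$. By (7), $M(1)y_k-\varepsilon_kM'(1)w_0\in\operatorname{ri}F$ for large $k$. Fix such a $k$ and set $w_1=(w_0-y_k)/\varepsilon_k$. This point then equals $e-\varepsilon_k(M'(1)w_0+M(1)w_1)$, which proves (C3).

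*The rate.* Suppose that $\xi(t)-e=O(\mu^t)$, and let $1<\lambda<1/\mu$. The series

$$
s=\sum_{t\in\mathbb Z}\lambda^t(\xi(t)-e)
$$

converges. All its terms lie in $\operatorname{cone}(F-e)$, and the term at $t=\tau$ lies in $K_F(e)$. By (6), $s\in K_F(e)$.

The power series $\Delta(\lambda)=\sum_t\lambda^t(\xi(t)-\xi(t-1))$ also converges and equals $(1-\lambda)s$. Since $\Delta=MM^L\Delta$, it follows that $s\in\operatorname{im}M(\lambda)$. Hence $\Lambda_F(e)\ge1/\mu$. ∎

### Proof of parts (b) and (c)

The proof first builds a polynomial with suitable signs on the positive real axis. Averaging then turns these signs into constraint satisfaction at every time.

*Step 1: a solution near $\lambda=1$.* Let $q=M'(1)w_0+M(1)w_1$ and $w^b(\lambda)=w_0+(\lambda-1)w_1$. Then

$$
M(\lambda)w^b(\lambda)=e+(\lambda-1)\big(q+O(\lambda-1)\big),
$$

with the remainder in $V$. By (C3), $e-\varepsilon q\in\operatorname{ri}F$ for some $\varepsilon>0$. Choose a polytope $\Pi_0\subseteq F$ that contains $0$, $e$, and a neighborhood of $e-\varepsilon q$ in $V$. For a small $\delta>0$,

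$$
Mw^b\in K_{\Pi_0}(0)\ \text{ on }[1-\delta,1),\qquad -Mw^b\in K_{\Pi_0}(e)\ \text{ on }(1,1+\delta]. \tag{8}
$$

For the first inclusion, $Mw^b$ is a proper convex combination of $e$ and a point of $\operatorname{ri}\Pi_0$. The second follows from (6), because $-e\in\Pi_0-e$ and $-q\in K_{\Pi_0}(e)$. In particular, $\Lambda_F(e)>1$. Fix $\gamma\in(1/\Lambda_F(e),1)$.

*Step 2: a solution near $\lambda=0$.* After enlarging $\Pi_0$ and reducing $\delta$, there is a polynomial $w^a$ with

$$
Mw^a\in K_{\Pi_0}(0)\quad\text{on }(0,\delta]. \tag{9}
$$

Under (C1), take the polynomial supplied by that condition. Enlarge $\Pi_0$ inside $F$ to contain $p_0,\dots,p_{\tau-1}$ and a neighborhood of $p_\tau$ in $V$. Then

$$
Mw^a=\sum_{t<\tau}p_t\lambda^t+\lambda^\tau(p_\tau+O(\lambda)),
$$

and (6) gives (9).

For part (c), take $\Pi_0=F$ and write $K_F(0)=\{\zeta\in V\mid G\zeta<0\}$. If $G$ has no rows, take $w^a=0$. Otherwise, (C2) shows that $GM(\lambda)w\le-\mathbf 1$ is feasible for each $\lambda\in(0,1)$. It then has a basic solution, given by Cramer's rule from a nonsingular square submatrix.

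There are finitely many submatrices, so one of them serves along a sequence $\lambda\to0$. This yields a rational function $w(\lambda)$ for which every entry of $GMw$ is negative along that sequence. A nonzero rational function has constant sign on some interval $(0,\delta]$. Multiplying $w$ by the square of a common denominator gives $w^a$.

*Step 3: an inner polytope and a continuous solution.* For each $\lambda\in[\delta,1-\delta]$, condition (C2) gives a vector $w$ such that $M(\lambda)w$ is a positive multiple of some $\zeta\in\operatorname{ri}F$. For each $\lambda\in[1+\delta,1/\gamma]$, definition (4) gives a vector $w$ such that $-M(\lambda)w$ is a positive multiple of $\zeta-e$, for some $\zeta\in\operatorname{ri}F$.

Surround each such $\zeta$ by a small polytope in $F$ that is a neighborhood of $\zeta$ in $V$. The same $w$ then works, with this polytope, for all nearby $\lambda$. By compactness, finitely many choices suffice. Let $\Pi\subseteq F$ be the convex hull of their polytopes and $\Pi_0$.

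Combine these constant vectors with $w^a$ and $w^b$ by a partition of unity. Since the cones are convex, this gives a continuous function $f$ on $[0,1/\gamma]$ that equals $w^a$ near $0$ and $w^b$ near $1$, and satisfies

$$
Mf\in K_\Pi(0)\ \text{ on }(0,1),\qquad -Mf\in K_\Pi(e)\ \text{ on }(1,1/\gamma].
$$

*Step 4: a polynomial solution.* Write $\Pi=\{\zeta\in V\mid g_j^\top\zeta\le h_j\}$, with one inequality for each facet. Set

$$
\mathcal J_0=\{j\mid h_j=0\},\qquad \mathcal J_e=\{j\mid g_j^\top e=h_j\}.
$$

The functions $-g_j^\top Mf$, $j\in\mathcal J_0$, are positive on $(0,1)$. The functions $g_j^\top Mf$, $j\in\mathcal J_e$, are positive on $(1,1/\gamma]$. All are continuous and are polynomials near $0$ and near $1$. Hence, for some $c>0$ and some integer $\nu\ge2$, each is at least $c\lambda^\nu|1-\lambda|^\nu$ on its interval.

Choose a polynomial $H$ congruent to $w^a$ modulo $\lambda^\nu$ and to $w^b$ modulo $(1-\lambda)^\nu$. The quotient $(f-H)/(\lambda^\nu(1-\lambda)^\nu)$ extends continuously to $[0,1/\gamma]$. By the Weierstrass theorem, it can be approximated uniformly by a polynomial $\pi$. Define

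$$
p=M\big(H+\lambda^\nu(1-\lambda)^\nu\pi\big).
$$

Then $p(1)=e$ and $p'(1)=q$. For a sufficiently accurate approximation,

$$
\begin{aligned}
&g_j^\top p(\lambda)<0 &&\text{for }j\in\mathcal J_0,\ \lambda\in(0,1),\\
&g_j^\top p(\lambda)>0 &&\text{for }j\in\mathcal J_e,\ \lambda\in(1,1/\gamma],\\
&g_j^\top p'(1)>0 &&\text{for }j\in\mathcal J_e .
\end{aligned}\tag{10}
$$

The last line follows from $-q\in K_\Pi(e)$.

*Step 5: averaging.* Define a sequence $\eta$, zero for $t<0$, by the power series

$$
\hat\eta(\lambda)=\frac{(1-\gamma)\,p(\lambda)}{(1-\lambda)(1-\gamma\lambda)} .
$$

It solves the dynamics from rest and takes values in $V$. Moreover,

$$
\eta(t)=e-\gamma^{t+1}p(1/\gamma)\qquad\text{for }t\ge\deg p. \tag{11}
$$

Consider the slack $\sigma_j(t)=h_j-g_j^\top\eta(t)$ for $t\in\mathbb Z$. It is bounded and equals $h_j\ge0$ for $t<0$. It is positive for large $t$, by (11) when $j\notin\mathcal J_e$ and by (10)–(11) when $j\in\mathcal J_e$.

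For each $\lambda>0$, the two-sided series $\hat\sigma_j(\lambda)$ therefore either converges or equals $+\infty$. It can converge only in three cases:

- $\lambda<1$ and $j\in\mathcal J_0$;
- $1<\lambda<1/\gamma$ and $j\in\mathcal J_e$;
- $\lambda=1$ and $j\in\mathcal J_0\cap\mathcal J_e$.

In the first two cases, taking first differences gives

$$
\hat\sigma_j(\lambda)=-\frac{(1-\gamma)\,g_j^\top p(\lambda)}{(1-\lambda)(1-\gamma\lambda)},
$$

which is positive by (10). In the third case, continuity gives $\hat\sigma_j(1)=g_j^\top p'(1)>0$. Thus Lemma 3 applies to every $\sigma_j$.

Choose one $r$ that works for all $j$, and set

$$
\xi(t)=2^{-r}\sum_{l=0}^r\binom rl\eta(t-l).
$$

This is a trajectory from rest with values in $V$ and with all slacks nonnegative. Hence $\xi(t)\in\Pi\subseteq\mathcal C$ for all $t$. By (11), it has a $\gamma$-tail at $e$. ∎

## Appendix II: Proofs of Theorem 2 and Corollary 1

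**Proof of Theorem 2.** The implications $4\Rightarrow2\Rightarrow1$ are immediate.

Assume statement 1. The Abel means $(1-\lambda)\sum_{t\ge0}\lambda^t\xi_i(t)$ lie in the compact sets $\mathcal C_i$. Hence they converge for all $i$ along some sequence $\lambda_k\uparrow1$. Multiply the identity

$$
\hat x_i-x_i(0)=\lambda(A_i\hat x_i+B_i\hat u_i)
$$

by $1-\lambda$ and pass to the limit. This shows that each limit is an admissible equilibrium. Cesàro convergence implies Abel convergence to the same value, so these equilibria share one state $z$. Theorem 1(a) gives $z\in\mathcal R_i$ for every $i$, which is statement 3.

Assume statement 3, and take $z\in\bigcap_i\mathcal R_i$. For any $\gamma\in(\max_i\gamma_i(z),1)$, Theorem 1(b) gives the trajectories in statement 4. This also proves the inequality "$\le$" in (5).

Conversely, suppose that $x_i(t)-z=O(\mu^t)$ for all $i$. Since $B_i$ has full column rank, $z\in\mathcal Z_i$ and $\xi_i(t)-e_i(z)=O(\mu^t)$. Theorem 1(a) gives $z\in\mathcal R_i$ and $\gamma_i(z)\le\mu$, which proves the reverse inequality. ∎

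**Proof of Corollary 1.** (a) Fix $\mu\in(0,1]$. By Theorem 1, the set

$$
\mathcal R_i(\mu)=\{z\in\mathcal R_i\mid\gamma_i(z)<\mu\}
$$

consists of the states to which agent $i$ can converge at some rate smaller than $\mu$. Convex combinations of admissible trajectories are admissible, so this set is convex. By Helly's theorem, finitely many convex sets in $\mathbb R^n$ intersect if every $n+1$ or fewer of them do. Applying this at $\mu=1$ proves the first claim. Applying it at every $\mu$ and using (5) proves the second.

(b) By Theorem 1(a) and (c), deleting (C1) changes neither $\mathcal R_i$ nor $\gamma_i$. There are finitely many faces, and each $M_F$ is computable over $\mathbb Q$.

For a fixed face, (C2) is a first-order sentence over the reals with rational coefficients. It is decidable by quantifier elimination [19]. Once the set of facets containing $e$ is fixed, (C3) is a system of linear equations and inequalities in $(e,w_0,w_1)$. Fourier–Motzkin elimination then describes $\mathcal R_i$ and decides whether $\bigcap_i\mathcal R_i$ is empty.

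Finally, $\Lambda_F(e)$ depends only on $F$ and on the facets containing $e$. It is infinite or an endpoint of a semialgebraic subset of $\mathbb R$ defined over $\mathbb Q$. Hence each $\gamma_i$ takes finitely many computable algebraic values, on computable sets of the same linear type. Formula (5) is then evaluated by finitely many emptiness tests. ∎

## Appendix III: Proof of Theorem 3

One further lemma shows that a tail can be slowed down without being postponed.

**Lemma 4.** *Suppose that an admissible trajectory from rest has a $\gamma_0$-tail at $e$ from time $T_0$. Then, for every $\gamma\in[\gamma_0,1)$, some admissible trajectory has a $\gamma$-tail at $e$ from the same time $T_0$.*

**Proof.** Translate the initial equilibrium to $0$. The tail property is equivalent to

$$
\hat\xi(\lambda)=\frac{p(\lambda)}{(1-\lambda)(1-\gamma_0\lambda)},\qquad \deg p\le T_0+1,\qquad p(1)=(1-\gamma_0)e .
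$$

Multiply $\hat\xi$ by

$$
\frac{1-\gamma}{1-\gamma_0}\cdot\frac{1-\gamma_0\lambda}{1-\gamma\lambda}=\frac{1-\gamma}{1-\gamma_0}\left(1+\frac{(\gamma-\gamma_0)\lambda}{1-\gamma\lambda}\right).
$$

The coefficients of this series are nonnegative and sum to one. The result is therefore an average of delayed admissible trajectories, and is admissible. Its transform has the same form with $\gamma$ in place of $\gamma_0$. ∎

**Proof of Theorem 3.** (a) Take a feasible plan at time $k$, and abbreviate $e_i=e_i(z_i(k))$. Extend the plan by

$$
\xi_i(T+l|k)=e_i+\gamma^l(\xi_i(T|k)-e_i),\qquad l\ge0 .
$$

The extension satisfies the dynamics by (3) and the constraints by convexity. Summing a geometric series in (2) gives

$$
J_i=\sum_{l\ge0}\mu^{-2l}\|\xi_i(l|k)-e_i\|_{W_i}^2 .
$$

The shifted plan is the shift of this infinite trajectory. It is therefore feasible, and its cost is at most $\mu^2\sum_iJ_i$. This proves recursive feasibility and constraint satisfaction.

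The cost accepted at time $k$ is thus $O(\mu^{2k})$, so $\xi_i(k)-e_i(z_i(k))=O(\mu^k)$. Consequently,

$$
x_i(k+1)-x_i(k)=(A_i-I)(x_i(k)-z_i(k))+B_i(u_i(k)-D_iz_i(k))=O(\mu^k).
$$

Hence $x_i(k)$ converges with error $O(\mu^k)$, and $z_i(k)$ converges to the same limit with the same error order. The graph is connected, so all $z_i(k)$ coincide and the limit is common. It belongs to every $\mathcal Z_i$ because these sets are closed.

(b) By part (a), feasibility implies consensusability.

Conversely, let the agents be consensusable and fix $\gamma\in(\gamma^\star,1)$. By (5) and Theorem 1(b), there are a common $z$ and admissible trajectories with $\gamma$-tails at $e_i(z)$ from some time $T_0$. For every $T\ge T_0$, their restrictions to $[0,T]$ satisfy (3) and are feasible for Problem 1.

By Lemma 4, the same $T_0$ works for every larger tail rate. It therefore works for the rate $1-1/T$ once $T$ is large. ∎

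## Appendix IV: Proof of Corollary 2

(a) Use the lifted state and input

$$
\operatorname{col}\{x_i(\kappa k-\kappa+1),\dots,x_i(\kappa k)\},\qquad \operatorname{col}\{u_i(\kappa k),\dots,u_i(\kappa k+\kappa-1)\},
$$

with negative times filled in from the given periodic trajectory. The lifted agent is linear and has the constraint sets $\mathcal X_i^\kappa$ and $\mathcal U_i^\kappa$. Its input matrix is block triangular with $B_i$ on the diagonal, so it has full column rank. Its equilibria are the $\kappa$-periodic trajectories, and it starts at one of them. Theorem 2 and Corollary 1(b) now apply.

(b) If the agents are consensusable, the Abel means used in Appendix II yield a common equilibrium state. That argument did not use Assumption 2.

For the converse, we first bring each agent to its interior equilibrium in finite time. This is a classical fact (cf. [20]), and a short proof follows. Translate the interior equilibrium to $0$ and drop the index. Write $x(0)=\alpha y$, with $\alpha\in(0,1)$ and $y$ in the viability kernel. Let $\eta$ be an admissible trajectory from $y$.

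By controllability, the state of $\eta$ at time $ln$ can be steered to $0$ in $n$ steps along an unconstrained trajectory $\zeta_l$. These trajectories can be bounded uniformly in $l$. For an integer $L$ and $0\le l<L$, use

$$
\xi(t)=\alpha\Big(1-\frac{l+1}{L}\Big)\eta(t)+\frac\alpha L\zeta_l(t-ln),\qquad ln\le t<(l+1)n .
$$

The states of consecutive pieces match, and $x(Ln)=0$. The first term lies in $\alpha\mathcal C$. For large $L$, the second lies in $(1-\alpha)\mathcal C$, because $0$ is an interior point. Thus $\xi$ is admissible.

From this rest position, the face $F=\mathcal C$ certifies every admissible equilibrium $e$. Conditions (C1) and (C2) hold with $w=0$. Controllability gives $\operatorname{rank}P(1)=n$, so $\operatorname{im}M(1)=\ker P(1)$, and this space contains $e$. Choose $w_0$ with $M(1)w_0=e$. Since $-e$ lies in the open cone $K_F(e)$, condition (C3) holds with $w_1=sw_0$ for large $s$.

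Hence every $z\in\bigcap_i\mathcal Z_i$ can be reached with geometric tails. Lemma 4, applied after the initial maneuver, gives feasibility of Problem 1 with $\gamma=1-1/T$ for all large $T$. Theorem 3(a) then gives consensus. ∎
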